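# Finding the Heavy Coin with Fewest Flips: An Exactly Optimal Policy for a Bandit with Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for one heavy coin among $N$. The heavy coin lands heads with probability $p>1/2$, and every other coin with probability $1-p$. The goal is to minimize the expected number of flips subject to an error probability $\delta$. Since exactly one coin is heavy, the coins are dependent arms and index theorems do not apply. We show that a simple policy is exactly optimal: flip the coin with the best score, and stop when it leads the average of the others by a fixed margin. With randomization between two adjacent margins, this holds for every $N\ge3$, every $p$, and every $\delta$ below an explicit level of order $1/N$. This range is sharp up to a logarithmic factor: for $K(p)\log N/N\le\delta\le1/2$, no policy that always flips a leading coin is optimal.

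## I. Introduction

Locating one special item through noisy tests is a basic problem in best-arm identification, anomaly detection, and computing with noisy queries [1]. In its simplest form, a learner holds $N$ coins, one of which is biased towards heads. The learner flips one coin at a time, and eventually stops and names a coin. At each step it can test the most promising coin or try to rule out a rival. It must also decide when the evidence is sufficient.

### A. Coin Search as a Multi-Armed Bandit

Each coin is an arm of one of two known types. Chandrasekaran and Karp [2] considered infinitely many coins whose types are independent. Using an index theorem for Markov games, they proved that it is optimal to flip the coin with the largest likelihood ratio. They left open the design of a strategy for dependent coins, and singled out the case of exactly one heavy coin among $N$. In that case every flip changes the posterior probability of every coin.

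For two coins with complementary biases, both coins carry the same information, and the theorem of Wald and Wolfowitz [3] gives the exact optimum. For more coins, Cohen and Zhao [4] gave a policy that is optimal to first order as $\delta\to0$ with $N$ fixed. They also noted that exactly optimal policies for general observation laws were unknown.

### B. Main Results

We prove an analogue of the Wald–Wolfowitz theorem for $N$ coins with complementary biases. For every margin above an explicit level, no policy with the same or smaller error probability uses fewer flips on average than the margin policy (Theorem 1). This gives the sample complexity by a finite formula with no remainder term.

We then show that the guarantee cannot extend to all confidence levels. Once $\delta$ exceeds a multiple of $\log N/N$, following the leader is never optimal, whatever stopping rule is used. It does remain within $O(\log N)$ flips of the optimum (Theorem 2).

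Our formulation differs from the question in [2] in two ways. The biases are complementary, and we constrain the error probability, whereas [2] constrains the posterior at every stopping state. For that posterior criterion we obtain upper and lower bounds, but not the exact optimum.

### C. Related Work

The sample complexity of best-arm identification is known up to constant factors in the worst case [5], [6], and to first order as $\delta\to0$ [7], [8]. Simchowitz *et al.* [9] showed that the asymptotic bounds miss terms that dominate at moderate confidence. Exact solutions are available for infinitely many independent arms [2], [10].

With dependent arms, following the leader is known to be exactly optimal for other objectives. Feldman [11] and Rodman [12] proved this for cumulative reward. Castañón [13] proved it for identification with a fixed budget and symmetric observations.

The continuous-time version of the search problem goes back to Posner and Rumsey [14] and Zigangirov [15]. Ernst *et al.* [16] found that following the leader can fail there under a nonuniform prior. Two recent preprints [17], [18] give optimality results for this rule with Brownian observations. With Brownian observations and a uniform prior, the trailing arms stay exactly tied. With coins they occupy two levels in changing proportions. This effect dictates our potential function, and it causes the failure in Theorem 2.

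## II. Problem Statement

There are $N\ge3$ coins. An unknown coin $g$ is heavy and lands heads with probability $p\in(1/2,1)$. The others are light and land heads with probability $q=1-p$. We write
$$n=N-1,\qquad \lambda=p/q,\qquad \beta=1/\lambda,\qquad \nu=1-\beta,\qquad s=p-q=p\nu .$$

A policy $\pi$ chooses coins adaptively, stops after $\tau$ flips, and names a coin. It may randomize. Let $\delta(\pi)$ be its error probability and $t(\pi)=\mathbb E\tau$, both for $g$ uniformly distributed. The sample complexity is
$$t^*(\delta)=\inf\{t(\pi):\delta(\pi)\le\delta\}.$$
Relabeling the coins at random makes the performance of a policy independent of $g$. Hence $t^*(\delta)$ is also the minimax sample complexity.

The *score* $x_i$ of coin $i$ is its number of heads minus its number of tails. A *leader* is a coin with the largest score. A *leader policy* flips only leaders.

## III. The Bayesian Formulation

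As in the classical treatment of sequential tests [3], we put a price $C$ on errors and bound the Bayes risk from below.

Let $P_0$ be the law under which all coins are light. The likelihood ratio of "coin $i$ is heavy" against $P_0$ is $w_i=\lambda^{x_i}$. Its posterior probability is therefore $w_i/S$, where $S=S(x)=\sum_jw_j$. For $V:\mathbb Z^N\to\mathbb R$, define
$$T_iV(x)=qV(x+e_i)+pV(x-e_i).$$
Note that $T_iw_j=w_j$ for all $i,j$.

**Lemma 1.** *Let $C\ge0$ and suppose $|V|/S$ grows at most linearly in $\|x\|_1$. Assume that, for all $x$ and $i$,*
$$T_iV-V+sS\ge0, \tag{1}$$
$$V\le C\,(S-\max_jw_j). \tag{2}$$
*Then every policy satisfies $s\,t(\pi)+C\delta(\pi)\ge V(0)/N$. Equality holds if $t(\pi)<\infty$, every flip of $\pi$ makes (1) tight, and $\pi$ stops only where (2) is tight and names a leader.*

*Proof.* We may assume $t(\pi)<\infty$. Given the past, a flip of coin $i$ shows heads with probability $qS(x+e_i)/S(x)$ and tails with probability $pS(x-e_i)/S(x)$. By (1), $V/S$ plus $s$ times the number of flips is a submartingale. Up to time $\tau$ it is dominated by a multiple of $1+\tau$, so optional stopping applies. By (2), the final value of $V/S$ is at most $C$ times the conditional error probability. Under the stated conditions every step is an equality. ∎

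## IV. The Margin Policy

### A. The Policy and Its Performance

For an integer $\theta>n$, the margin policy $M_\theta$ flips a leader until
$$\sum_j\big(\max_ix_i-x_j\big)\ge\theta,$$
and then names the leader. It thus stops when the leader is at least $\theta/n$ above the average of the other coins.

For $D\in\mathbb Z$, let $y^D\in\mathbb Z^n$ be the *balanced* vector with sum $-D$, meaning that its entries differ by at most one. Put $\sigma_D=\sum_j\lambda^{y^D_j}$. Then $\sigma_D=n-\nu D$ for $0\le D\le n$, and $\sigma_{D+n}=\beta\sigma_D$.

A leader policy proceeds in rounds $k=0,1,\dots$, and round $k$ starts with all scores equal to $-k$. Measure scores from that level. Up to relabeling, a round consists of *excursions* $D=0,\dots,n$. In excursion $D$ the state is $(h,y^D)$, where the score $h$ of the current coin starts at $0$. The excursion ends when $h=-1$. The policy $M_\theta$ stops when $h$ reaches $h_D=\lceil(\theta-D)/n\rceil$.

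By gambler's ruin, a light coin reaches $h\ge0$ before $-1$ with probability
$$\alpha_h=\frac{\nu}{\lambda^h-\beta},$$
and a heavy coin does so with probability $\lambda^h\alpha_h$. By Wald's identity, $s$ times the expected duration is $1-\alpha_h(h+1)$ for a light coin and $\lambda^h\alpha_h(h+1)-1$ for a heavy one. Giving these cases weights $\sigma$ and $1$ yields
$$A(\sigma,h)=(\sigma-\beta)\big(1-\alpha_h(h+1)\big)+\nu h. \tag{3}$$

Let $\Pi_D=\prod_{0\le j<D}(1-\alpha_{h_j})$. Under $P_0$, excursion $D$ of round $k$ is reached with probability $\Pi_N^k\Pi_D$. The likelihood ratios in that round carry a factor $\beta^k$. Summing over $k$ gives the error probability and expected number of flips of $M_\theta$:
$$\delta_\theta=\frac{\sum_{D=0}^n\Pi_D\,\alpha_{h_D}\sigma_D}{N(1-\beta\Pi_N)},\qquad
t_\theta=\frac{\sum_{D=0}^n\Pi_D\,A(\sigma_D,h_D)}{sN(1-\beta\Pi_N)}. \tag{4}$$

Let $d_0$ be the least integer with
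$$\lambda^{d_0}\ge\max\{\nu N^2,\,12\lambda\}. \tag{5}$$

**Theorem 1.** *Let $\theta\ge nd_0$, and let $\pi$ be any mixture of $M_\theta$ and $M_{\theta+1}$. Every policy with error probability at most $\delta(\pi)$ uses at least $t(\pi)$ flips in expectation. Consequently, on $(0,\delta_{nd_0}]$, the function $t^*$ is the linear interpolation of the points $(\delta_\theta,t_\theta)$ in (4).*

When $M_{nd}$ stops, the posterior odds against its answer lie in $[n\lambda^{-d-1},\,n\lambda^{-d}]$. Hence $\delta_{nd}\to0$, and Theorem 1 covers every $\delta>0$ with
$$\frac{\delta}{1-\delta}\le\frac{n\beta^2}{\max\{\nu N^2,12\lambda\}}.$$
For fixed $p$ this range has order $1/N$. When $p-1/2=O(1/N)$ and $p\le3/4$, it includes error probabilities of constant order.

The theorem also brackets the optimum under the posterior criterion of [2]. Let $d$ be the least integer with $n\lambda^{-d}\le\delta/(1-\delta)$. Then $M_{nd}$ meets that criterion, while $\delta_{n(d-2)}\ge\delta$. If $d\ge d_0+2$, the optimum therefore lies between $t_{n(d-2)}$ and $t_{nd}$.

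### B. A Family of Potentials

Let $\psi:\mathbb Z\to\mathbb R$ satisfy $\psi(D+n)=\psi(D)-1$. Put
$$\gamma(D)=D+\psi(D),\qquad \mu_m=\nu\lambda^m,\qquad B_m(x)=m-\sum_j\min(x_j,m).$$
Define $V=\Gamma-\Theta$, where
$$\Gamma(x)=\sum_{m\in\mathbb Z}\mu_m\sum_{D=B_m}^{B_{m-1}}\gamma(D),\qquad
\Theta(x)=\sum_iw_i\Big(2x_i-\sum_jx_j\Big).$$
The inner sum at level $m$ has $k_m=\#\{j:x_j\ge m\}$ terms, and $\sum_m\mu_mk_m=S$. So $V$ is symmetric and meets the growth condition of Lemma 1.

The construction has a simple reading. A leader policy that is never stopped flips the light coins only finitely often, and leaves them with some total score $-D$. The potential charges for those flips, and for raising the heavy coin to a level $\psi(D)$. We will use the $n$ free values of $\psi$ to match the stopping cost at every balanced configuration.

For $y\in\mathbb Z^n$, let $\sigma(y)=\sum_j\lambda^{y_j}$ and
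$$F(h,y)=C\sigma(y)-V(h,y).$$
Condition (2) says that $F(h,y)\ge0$ whenever $h\ge\max y$.

**Lemma 2.** *Let $\kappa(D)=p\gamma(D+1)+q\gamma(D-1)-\gamma(D)$.*

*(a) Lowering every score by one multiplies $V$ by $\beta$.*

*(b) For every $x$ and $i$,*
$$T_iV-V+sS=\sum_{m>x_i}\mu_m\sum_{D=B_m}^{B_{m-1}}\kappa(D).$$
*In particular, (1) is tight whenever $i$ is a leader.*

*(c) If $y$ has sum $-D$, there is a constant $Q(y)$ such that, for all $h\ge\max y-1$,*
$$F(h,y)=\lambda^h\big(h-\psi(D)\big)-\sigma(y)h+Q(y).$$

*Proof.* (a) We have $B_m(x-\mathbf 1)=B_{m+1}(x)+n$ and $\gamma(D+n)=\gamma(D)+n-1$. Hence $\Gamma(x-\mathbf1)=\beta[\Gamma(x)+(n-1)S]$. The same identity holds for $\Theta$.

(b) Direct calculation gives $T_i\Theta-\Theta=sS$. Let $a=x_i$. A head lowers $B_m$ by one for $m\ge a+1$, and a tail raises $B_m$ by one for $m\ge a$. The levels contribute to $T_i\Gamma-\Gamma$ as follows:

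- Each level $m\ge a+2$ contributes $\mu_m\sum_D\kappa(D)$.
- Level $a+1$ contributes $\mu_{a+1}[\sum_D\kappa(D)+q\gamma(B_a)]$.
- Level $a$ contributes $-p\mu_a\gamma(B_a)$.
- Lower levels contribute nothing.

The two terms in $\gamma(B_a)$ cancel because $q\mu_{a+1}=p\mu_a$.

(c) For $h\ge\max y$, we have $\Gamma(h,y)-\Gamma(h-1,y)=\mu_h\gamma(D)$. Thus $\Gamma(h,y)=\lambda^h\gamma(D)+\text{const}$. Also $\Theta(h,y)=\lambda^h(h+D)-\sigma(y)h+\text{const}$. ∎

### C. Proof of Theorem 1

Write $\theta=nd+b$ with $0\le b<n$, so that $d\ge d_0$. For $0\le D<n$, put $H_D=d+1$ if $D<b$, and $H_D=d$ otherwise.

**Step 1: the choice of $\psi$ and $C$.** Define $\varepsilon_0,\dots,\varepsilon_{n-1}$ by $\sum_D\varepsilon_D=1$ and, for $1\le D<n$,
$$(\lambda^{H_D}-1)\varepsilon_D=(\lambda^{H_{D-1}}-1)\varepsilon_{D-1}+\nu\,(1+\varepsilon_{D-1}+H_{D-1}-H_D). \tag{6}$$
Each $\varepsilon_D$ is an increasing affine function of $\varepsilon_0$, so there is a unique solution.

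To see that $\varepsilon_0>0$, run (6) from $\varepsilon_0=0$. As long as the preceding terms sum to at most one, $(\lambda^{H_D}-1)\varepsilon_D\le\nu(D+2)$. By induction and (5), the total is at most
$$\frac{\nu(N^2+N-6)}{2(\lambda^d-1)}\le\frac8{11}<1.$$
The actual solution therefore has $\varepsilon_0>0$. Then (6) gives $0<\varepsilon_0<\dots<\varepsilon_{n-1}<1$.

Extend $\varepsilon_D$ with period $n$, and define $\psi$ by
$$\psi(D)-\psi(D+1)=\varepsilon_D,\qquad \psi(b)=d+\frac{1-\sigma_b\lambda^{-d-1}}{\nu}. \tag{7}$$
Choose $C$ so that
$$(\lambda^{H_D}-1)\varepsilon_D=\nu\big(C-H_D-\psi(D)\big)+\beta-\sigma_D \tag{8}$$
holds at $D=0$. By (6), it then holds for all $0\le D<n$. Equations (7) and (8) also give $C>0$.

**Step 2: condition (1).** By Lemma 2(b), it suffices to show that
$$\kappa(D)=p\,(\nu-\varepsilon_D+\beta\varepsilon_{D-1})$$
is nonnegative. At $D=0$ this follows from $\varepsilon_0-\beta\varepsilon_{n-1}<\nu\varepsilon_0$.

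Suppose $1\le D<n$ and $D\ne b$. By (6), $\kappa(D)>0$ is equivalent to $\varepsilon_{D-1}<1-2\lambda^{-H_D}$. This holds because $\varepsilon_{D-1}<1/2$.

For $D=b\ge1$, the corresponding condition is
$$(\lambda+1)\varepsilon_{b-1}<1-3\lambda^{-d}. \tag{9}$$
Assume $n\ge3$. From (6), $\varepsilon_b\ge\lambda\varepsilon_{b-1}$. At least one of $b+1$ and $b-2$ lies in $\{0,\dots,n-1\}$. In the first case $\varepsilon_{b+1}>\varepsilon_{b-1}$. In the second,
$$\varepsilon_{b-1}-\varepsilon_{b-2}\le\frac{2\nu}{\lambda^{d+1}-1}\le\lambda^{-d}.$$
The $\varepsilon_D$ sum to one, so in both cases $(\lambda+2)\varepsilon_{b-1}\le1+\lambda^{-d}$. This implies (9), since $\lambda^d\ge12\lambda\ge4(\lambda+2)$.

The one remaining case, $N=3$ with $\theta$ odd, is handled in Appendix A. Steps 3 and 4 hold in that case too.

**Step 3: condition (2) at balanced states.** Write $F_D(h)=F(h,y^D)$. By Lemma 2(c), $F_D(h+1)-F_D(h)$ equals
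$$J_D(h)=\lambda^{h+1}\big[1+\nu(h-\psi(D))\big]-\sigma_D.$$
This expression is strictly increasing in $D$. Moreover, $J_b(d)=0$ by (7), and $J_{D+n}(h-1)=\beta J_D(h)$. So $J_D(h)$ has the sign of $nh+D-\theta$. It follows that $F_D$ attains its minimum over $h\ge\max y^D$ exactly when
$$\theta\le nh+D\le\theta+n. \tag{10}$$

For $0\le D<n$, the states $(-1,y^D)$ and $(0,y^{D+1})$ are permutations of each other. Hence $F_D(-1)-F_{D+1}(0)=\nu C$. Substituting into Lemma 2(c) gives
$$F_D(h)-F_{D+1}(h)=\nu\big(C-h-\psi(D)\big)+\beta-\sigma_D-(\lambda^h-1)\varepsilon_D.$$
By (8), this vanishes at $h=H_D$. By (10), $H_D$ minimizes both functions. So $F_0,\dots,F_n$ have the same minimum.

Lemma 2(a) gives $\min F_n=\beta\min F_0$, so this minimum is zero. Thus $F_D\ge0$ for every $D$, with equality on (10).

**Step 4: condition (2) at all states.** We use induction on $\sum_{i<j}(y_i-y_j)^2$. Let $y$ be unbalanced with sum $-D$. By Lemma 2(a), we may assume $\max y=0$.

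Then $\psi(D)\le\psi(0)$ and $\sigma(y)\le n$. For $h\ge H_0$, it follows that
$$F(h+1,y)-F(h,y)\ge J_0(h)\ge0. \tag{11}$$
It remains to treat $x=(h,y)$ with $0\le h\le H_0$.

Some entry of $y$ equals $0$, and another equals $-L-1$ with $L\ge1$. Let $x'$ result from lowering the first by one and raising the second by one. By induction or Step 3, $F(x')\ge0$.

This move lowers $B_m$ by one for $-L\le m\le-1$, and leaves the other $B_m$ unchanged. With $B_m=B_m(x)$, we get
$$\Gamma(x')-\Gamma(x)=\sum_{m=-L}^{-1}\big[\mu_m\gamma(B_m-1)-\mu_{m+1}\gamma(B_m)\big].$$
The total score $X=h-D$ is unchanged, so
$$\Theta(x)-\Theta(x')=\mu_0\,(2\beta/\nu-X)-\mu_{-L}\,(2\beta/\nu-X-2L).$$
Also $\sigma$ falls by $\mu_0-\mu_{-L}$. Using $\mu_m=(\beta/\nu)(\mu_{m+1}-\mu_m)$, we obtain
$$F(x)-F(x')=\sum_{m=-L}^{-1}(\mu_{m+1}-\mu_m)Z_m,$$
where
$$Z_m=C-X+2(m+1)-\gamma(B_m)+\frac\beta\nu\big[4-\gamma(B_m)+\gamma(B_m-1)\big].$$

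We now bound $Z_m$. We have $B_0=D\ge0$, and $1\le k_m\le n$ for $-L\le m\le0$. Hence $0\le B_m\le D+(n-1)|m|$, and $\psi(B_m)\le\psi(0)$. The increments of $\gamma$ are at most one. With $\xi=(\lambda^{H_0}-1)\varepsilon_0$, equation (8) gives
$$Z_m\ge C-H_0-\psi(0)+2+\frac{3\beta}{\nu}-(n+1)|m|=\frac{n+2+\xi}{\nu}-(n+1)|m|.$$
The weights $\mu_{m+1}-\mu_m$ are proportional to $\beta^{|m|}$, so the weighted mean of $|m|$ is at most $1/\nu$. Their sum is at least $\nu^2$. Therefore
$$F(x)\ge F(x)-F(x')\ge\nu(1+\xi)\ge\nu\varepsilon_0\lambda^{H_0}>0. \tag{12}$$

**Step 5: conclusion.** Both $M_\theta$ and $M_{\theta+1}$ flip only leaders and stop only at balanced states satisfying (10). Both have finite expected duration by (4). They therefore attain equality in Lemma 1, and so does any mixture $\pi$ of them. For every policy $\pi'$,
$$s\,t(\pi')+C\delta(\pi')\ge s\,t(\pi)+C\delta(\pi).$$
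This proves the first claim. The second follows because $\delta_{nd}\to0$. ∎

## V. Extension to Larger Error Probabilities

We now consider $\delta\ge1/N$. Here and in Appendix B, $p$ is fixed and unspecified constants depend only on $p$. We write $\ell=\log_\lambda N$ and $C_1=N/(2s)$.

**Theorem 2.** *(a) For $1/N\le\delta\le1/2$,*
$$t^*(\delta)=\frac{(1-\delta)N}{2(2p-1)^2}+O(\log N),$$
*and some leader policy comes within $O(\log N)$ flips of $t^*(\delta)$.*

*(b) There is a constant $K=K(p)$ such that no leader policy attains $t^*(\delta)$ when $K\log N/N\le\delta\le1/2$.*

*Proof.* For (a), let
$$R(x)=\sum_{i<j}\min(w_i,w_j)\big(|x_i-x_j|+1/s\big).$$
Checking the cases $x_i>x_j$, $x_i=x_j$ and $x_i<x_j$ gives
$$T_iR-R=-s\sum_{j\ne i}\min(w_i,w_j)\ge-sS.$$

Let coin 1 be a leader. Since $2sk\le\lambda^k-1$ for integers $k\ge0$, a pair not containing coin 1 contributes at most $(w_i+w_j)/(2s)$ to $R$. For the other pairs, the entropy bound gives
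$$\sum_jw_j(x_1-x_j)\le\sum_jw_j\log_\lambda(S/w_j)\le\ell S.$$
Thus $R-\ell S\le C_1(S-w_1)$. Applying Lemma 1 to $R-\ell S$ shows that every policy satisfies
$$s\,t(\pi)\ge C_1\big(1-\delta(\pi)-1/N\big)-\ell. \tag{13}$$

For $d=\lceil2\ell\rceil+1$, the odds bound after Theorem 1 and equations (3)–(4) give
$$\delta_{nd}\le1/N,\qquad s\,t_{nd}\le C_1+d. \tag{14}$$
Guessing at once with probability $\delta-1/N$, and running $M_{nd}$ otherwise, matches (13) up to $O(\log N)$.

Part (b) is proved in Appendix B. ∎

The failure in part (b) occurs near the end of a round, when only one rival remains at the upper level. Testing that rival can be worthwhile even though further tests of the leader are not.

## VI. A Numerical Example

Take $N=4$ and $p=2/3$, so that $d_0=5$. For $\theta=15$, equation (4) gives $\delta_{15}\approx0.0759$ and $t_{15}\approx21.50$.

The certificate has $(\varepsilon_0,\varepsilon_1,\varepsilon_2)\approx(0.3121,0.3332,0.3547)$ and $C\approx36.254$. Both $V(0)/N$ and $s\,t_{15}+C\delta_{15}$ equal $9.917$ to three decimals. So the minimum at this error probability is $21.50$ flips. The standard change-of-measure lower bound [8] gives about $9.2$.

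## VII. Conclusion

For one heavy coin among $N$ with complementary biases, the margin policy is exactly optimal up to error probabilities of order $1/N$. Beyond order $\log N/N$, an optimal policy must sometimes flip a trailing coin. The exact optimum in that regime remains open, as do the exact optima for general pairs of biases and for the posterior criterion of [2].

## Appendix A: Proof of Theorem 1 for $N=3$ and Odd $\theta$

Let $\eta=3\nu/(\lambda^d-\beta)$. By (5), $\eta\le3\nu/(11\lambda)<s$. Solving (6) gives $\varepsilon_0=q(1-\eta)$. Hence $\kappa(D)=-q\eta$ for odd $D$, and $\kappa(D)=s+q\eta$ for even $D$.

Order the scores as $x_1\ge x_2\ge x_3$, and put $u=x_2-x_3$. Define
$$\Phi(x)=\begin{cases}0,&u=0,\\ w_2-\lambda w_3,&u\text{ odd},\\ w_1-\lambda w_3,&u\ge2\text{ even}.\end{cases}$$
This function is nonnegative and vanishes on every state that a leader policy visits. It therefore suffices to check (1) and (2) for $V+\eta\Phi$.

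If $i$ is a leader, direct substitution gives $T_i\Phi=\Phi$, including at ties. Otherwise, Lemma 2(b) gives
$$T_iV-V+sS\ge\kappa(u)(w_1-w_2),$$
because a level with two terms contributes $\mu_ms>0$. Substitution also shows that $T_i\Phi-\Phi$ is:

- nonnegative if $u=0$;
- at least $q(w_1-w_2)$ if $u$ is odd;
- equal to $-(w_1-w_2)$ if $u\ge2$ is even.

In each case (1) holds for $V+\eta\Phi$.

For (2) we need $F\ge\eta\Phi$, and only $u\ge2$ matters. Normalize $x_2=0$ and write $x_1=h$. Since $\nu\varepsilon_0\ge4\nu/(11\lambda)\ge\eta$, inequality (12) gives $F\ge\eta\lambda^{d+1}\ge\eta\Phi$ for $h\le d+1$.

For $h\ge d+1$, raising $h$ by one increases $\Phi$ by at most $\nu\lambda^{h+1}$. By (11), it increases $F$ by at least
$$J_0(h)\ge J_{-1}(h)+\nu\lambda^{h+1}\varepsilon_1\ge\nu\lambda^{h+1}/2.$$
As $\eta<1/2$, the inequality $F\ge\eta\Phi$ persists. ∎

## Appendix B: Proof of Theorem 2(b)

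Suppose a leader policy $\pi$ attains $t^*(\delta)$, where $0<\delta\le1/2$. We may assume that $N$ is large. We show that $\delta=O(\log N/N)$.

**The price of an error.** The error of $\pi$ is exactly $\delta$, since otherwise mixing with an immediate guess would save flips. The function $t^*$ is convex and nonincreasing, so $\pi$ minimizes $s\,t+C\delta$ over all policies for some $C\ge0$.

Comparing $\pi$ with an immediate guess and using (13) gives $C\ge C_1-O(\log N)$. Comparing it with (14) gives $(C-C_1)(\delta-1/N)\le O(\log N)$. We are done if $C\ge C_1+N/4$. Since $\nu C_1=N-\nu N/2$, we may assume
$$N-\nu N/2-O(\log N)\le\nu C\le N-\nu N/4. \tag{15}$$

**Optimal stopping along the leader.** Let $W(x)$ be $S(x)$ times the least Bayes risk of a leader policy started at $x$. For $0\le D\le n$, put
$$g_D=C\sigma_D-W(0,y^D),\qquad z_D=C\sigma_D-W(-1,y^D).$$
By symmetry and scaling, $z_D=\nu C+g_{D+1}$ for $D<n$, and $z_n=\beta g_0$.

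Scores move by unit steps, so an optimal rule within an excursion is a threshold $h\ge0$. Its gain over stopping at once is
$$G_D(h)=(1-\alpha_h)z_D-A(\sigma_D,h).$$
Thus $g_D=\max_hG_D(h)$ and $0\le g_D\le z_D=O(N^2)$. Every height at which $\pi$ stops with positive probability maximizes $G_D$.

Put $\rho_D=\sigma_D-\beta$, which has order $N$, and $r_D=z_D/\rho_D$. By (3),
$$G_D(h)=z_D-\rho_D-\nu\phi_D(h),\qquad \phi_D(h)=h+\frac{\rho_D(r_D-h-1)}{\lambda^h-\beta}. \tag{16}$$
Taking $h=\lceil2\ell\rceil$ for the upper bound, we have
$$-O(N\lambda^{-r_D})\le\min_h\phi_D(h)\le O(\log N). \tag{17}$$
Moreover,
$$\phi_D(h+1)-\phi_D(h)=1-\frac{\rho_D\,[1+a_h(r_D-h-1)]}{\lambda^{h+1}-\beta},$$
where $a_h=(\lambda^{h+1}-\lambda^h)/(\lambda^h-\beta)\ge\lambda-1$. Comparing a minimizer $h$ with its two neighbors gives
$$r_D\ge h-\frac1{\lambda-1}, \tag{18}$$
$$\lambda^{h+1}\ge\rho_D\big[1+(\lambda-1)(r_D-h-1)\big]\quad\text{if }h\le r_D-1. \tag{19}$$

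**The policy reaches excursion $n-1$.** Since $\pi$ sometimes flips, $G_0(h)\ge0$ for some $h\ge1$. Suppose $1\le D<n$ and $G_{D-1}(h)\ge0$ for some $h\ge1$. If $g_D=0$, then $z_{D-1}=\nu C\le z_D$. Since also $\sigma_D<\sigma_{D-1}$, we get $G_D(h)>0$, a contradiction.

By induction, $g_D>0$ for $1\le D<n$. So $\pi$ reaches excursion $n-1$ of the first round. Its expected duration is finite, so it stops there with positive probability, at some state $(h,0,-1,\dots,-1)$.

**A deviation.** At that state, flip the second coin until its score is $-1$ or $h+k$, where $k=\lceil\ell\rceil$. Then name the leader. In units of likelihood ratio, this lowers the error cost by
$$C\alpha_{h+k}(\lambda^{h+k}-\lambda^h)\ge\nu C(1-1/N).$$
By (3), it adds a flipping cost of at most $\lambda^h+\beta N+h+k$.

The deviation cannot be profitable, so (15) gives $\lambda^h+h\ge\nu N/2-O(\log N)$. Thus $h\ge\ell-O(1)$. By (18), $r_{n-1}\ge\ell-O(1)$, and therefore
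$$g_n=z_{n-1}-\nu C\ge\beta N\ell-O(N),\qquad g_0=\lambda z_n\ge\lambda g_n\ge N\ell-O(N). \tag{20}$$

**All stopping heights are large.** By (16), for $D<n$,
$$g_D-g_{D+1}=\nu C-\rho_D-\nu\min_h\phi_D(h).$$
Summing backwards from $n$, and using (15), (17) and (20), gives
$$g_D\ge\rho_D\ell-O(N)+(n-D)\big(\nu D/2-O(\log N)\big).$$
We use this bound for $D\ge N/8$.

For $D<N/8$ we argue forwards from $g_0$. Here $\rho_D-\nu C\ge\nu N/8-2$. If $g_D\ge g_0$, then $r_D\ge\ell-O(1)$ by (20), so $\min\phi_D\ge-O(1)$ by (17). It follows that $g_{D+1}\ge g_D+\nu N/9$, and the induction continues.

Put $j_D=\min(D,n-D)$. Together, the two estimates give a constant $c>0$ such that
$$r_D\ge\ell-O(1)+c\,j_D\qquad(0\le D\le n).$$
Every minimizer $h$ of $\phi_D$ therefore satisfies $\lambda^h\ge c'N(1+j_D)$ for a constant $c'>0$. This follows from (19) if $r_D-h-1\ge cj_D/2$. Otherwise it follows from $h\ge\ell-O(1)+cj_D/2$.

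Finally, $\alpha_h\le\lambda^{-h}$. Summing the error over rounds and excursions, as in (4), gives
$$\delta\le\frac1N\sum_{k\ge0}\beta^k\sum_{D=0}^n\frac{\sigma_D}{c'N(1+j_D)}=O\!\left(\frac{\log N}{N}\right).\qquad∎$$
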